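# Root Cause Shortlists from Marginal Anomaly Scores without a Bonferroni Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is unknown, the root cause of an outlier can be shortlisted by keeping the variables whose marginal anomaly scores are close to the highest one. Among $n$ variables, the existing guarantee requires keeping everything within about $\log(n/\alpha)$ of the top. We ask whether this dependence on $n$ is necessary. If every possible root cause must be covered with probability $1-\alpha$, we prove that it is: no rule based on marginal scores can then single out a root cause with score below $2\log n$, twice what is needed when the graph is known. If the root cause is located at random, it is not. In a polytree with arbitrary mechanisms, and under a monotone likelihood ratio condition on the fault, a step-up rule allowing a gap $\gamma_r$ at rank $r$ is valid for all $n$ if and only if $\sum_r e^{-\gamma_r}\le\alpha$. A variant attains the known-graph threshold $\log n$. The guarantee is non-asymptotic and loses at most a factor of three when scores are estimated from a normal sample of any size. For general DAGs, we determine the worst-case miss probability up to an additive $\alpha$.

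## 1 Introduction

Root Cause Analysis (RCA) seeks the mechanism whose failure produced an anomaly. Often only one anomalous sample is available, and the causal graph is unknown. Orchard et al. [1] showed that the information theoretic (IT) anomaly scores of [2] are still informative in this setting. Their algorithm SCORE ORDERING keeps all variables whose marginal score is within $\log(n\,d_{\max}/\alpha)$ of the highest, where $d_{\max}$ bounds the in-degree. Its guarantee holds in polytrees, subject to a condition on the observation called score typicality. The underlying principle, that weak anomalies seldom produce strong ones, has since been given an algorithmic form [3] and used to falsify causal graphs [4].

Other approaches without a graph use different information. Li et al. [5] exploit linear structural equations, and also show that effects can outscore their root cause outside polytrees. Pham [6] proves ranking guarantees under separation conditions. Hore and Ramdas [7] give distribution-free confidence sets for the data stream that changes first, which requires time series.

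The factor $n$ in SCORE ORDERING comes from a union bound, and it is expensive. Among $n$ independent normal variables, the highest score is already about $\log n$. A root cause therefore needs a score of about $2\log n$ to be returned alone. We ask whether this is a real cost of not knowing the graph. To our knowledge, the question has not been considered before.

### 1.1 Our contributions

The answer depends on whether coverage is required for every root cause or for a randomly located one. After the preliminaries in Section 2, we show in Section 3 that:

* For the first requirement, the factor $n$ is necessary for every rule that uses only marginal scores (Theorem 3.3).
* For the second, it can be replaced by a correction that depends on the rank (Theorem 3.4). Kraft's inequality describes exactly which corrections work (Theorem 3.5).
* The resulting algorithm, STEP-UP ORDERING, isolates a root cause among independent variables at the same threshold as a method that knows the graph (Corollary 3.7).
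* The guarantee extends to estimated scores (Theorem 3.8), and we quantify how it fails in general DAGs (Theorem 3.9).

Section 4 gives a worked example.

Several ideas are borrowed. Step-up rules and their corrections for dependence come from false discovery rate control [8, 9, 10], although here we bound the probability of *missing* a variable. Our count of anomalies from the viewpoint of the effect is related to the root-change formula for extremes of Markov trees [11]. Confidence sets for a source whose size does not grow with the network appear, for observed random trees, in [12].

## 2 Preliminaries

Let $X_1,\dots,X_n$, $n\ge 2$, be possibly multivariate variables whose normal distribution $P$ is given by a causal Bayesian network with DAG $G$. We write $\mathrm{An}(j)$ and $\mathrm{De}(j)$ for the ancestors and descendants of $j$, both excluding $j$.

If $j$ is the root cause, the mechanism $P(X_j\mid PA_j)$ is replaced by a corrupted one, and we observe one sample from the resulting distribution $P_j$. Variables outside $\mathrm{De}(j)\cup\{j\}$ keep their normal joint distribution, and we call them *unaffected*. The symbol $\mathbb E$ without a subscript refers to $P$.

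### 2.1 Anomaly scores and shortlists

Given real-valued feature maps $\tau_i$, the marginal IT score is
$$S(x_i)=-\log p_i,\qquad p_i:=P\big(\tau_i(X_i)\ge\tau_i(x_i)\big).$$
We write $p_{(1)}\le\dots\le p_{(n)}$ for the ordered values, $S_{(r)}=-\log p_{(r)}$, and $\Delta_r=S_{(1)}-S_{(r)}$. A *model* consists of a network, feature maps and one corrupted mechanism for each node, subject to two assumptions.

1. **Continuity:** each $\tau_i(X_i)$ has a continuous distribution under $P$. Hence $p_i$ is uniform on $(0,1)$.
2. **Monotone corruption:** there is a non-increasing probability density $f$ on $(0,1)$ such that, for each $j$, the marginal $P_j(X_j)$ has density $f(p_j)$ with respect to $P(X_j)$.

The second assumption takes the place of score typicality. It says that a fault favours more extreme values of the faulty variable, and that the law of its strength does not depend on its location. The function $f$ is unknown, and the corrupted mechanism may depend on the parents.

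**Example 2.1.** Drawing $X_j$ from its normal marginal conditioned on $p_j\le\theta$ gives $f=\theta^{-1}\mathbf 1_{(0,\theta]}$. In a linear Gaussian model with $z$-scores as features, adding $b\ge0$ marginal standard deviations to the noise of $X_j$ gives $f(p)=\exp(b\,\Phi^{-1}(1-p)-b^2/2)$.

A *rule* is a possibly randomised map from $(p_1,\dots,p_n)$ to a shortlist $L\subseteq\{1,\dots,n\}$.

**Definition 2.2 (Validity).** A rule is *uniformly valid* in a class of models if $P_j(j\notin L)\le\alpha$ for every model and every $j$. It is *valid on average* if, for every model,
$$\mathrm{miss}:=\frac1n\sum_{j=1}^nP_j(j\notin L)\le\alpha .$$

Thus $\mathrm{miss}$ is the error probability for a uniformly random root cause $J$. It is the quantity measured by benchmarks that inject a fault at a random node, as in [1].

All proofs are in Appendix A.

## 3 Shortlists when the causal graph is unknown

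### 3.1 Comparing the root cause with one other variable

We first identify the property of polytrees that we need.

**Definition 3.1 (Bypassed node).** Node $j$ is *bypassed* if some directed path from $\mathrm{An}(j)$ to $\mathrm{De}(j)$ avoids $j$.

A DAG has no bypassed nodes exactly when it is a *multitree*, that is, when there is at most one directed path between any two nodes. Indeed, if two distinct paths share their endpoints, one of them has an interior node that the other avoids, and the converse is immediate. Every polytree is a multitree. Unless stated otherwise, validity refers to the class of all multitree models. The lower bounds in Theorems 3.3 and 3.5 use only stars and chains.

**Lemma 3.2 (The root cause is rarely outscored by much).** If $j$ is not bypassed, then for all $k\ne j$ and $\gamma\ge0$,
$$P_j\big(S(X_k)\ge S(X_j)+\gamma\big)\le e^{-\gamma}.$$

This is a mild extension of the bivariate bound in [3, Lemma 1.1], which is attributed there to an early version of [1]. By a union bound, SCORE ORDERING is uniformly valid with the gap $\log(n/\alpha)$, whatever the in-degree. We use this version as our baseline.

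### 3.2 The price of covering every root cause

To compare the lengths of shortlists, consider the simplest instance. Under $Q_\theta$, the root cause $J$ is uniform and, given $J$, the variables $X_i=p_i$ are independent. The value $p_J$ is uniform on $(0,\theta)$, and the others are uniform on $(0,1)$. The root cause thus has score at least $s=\log(1/\theta)$ and affects nothing else.

**Theorem 3.3 (The factor $n$ is necessary for uniform validity).** Fix $\alpha<1/2$ and let $n\to\infty$ with $n\theta\to0$. Every sequence of rules that is uniformly valid in polytrees satisfies the following, even if the rules depend on $\theta$.

1. $\mathbb E_{Q_\theta}|L\setminus\{J\}|\ge(1-o(1))\,n^2\theta/(4\alpha)$.
2. If $n^2\theta\to\infty$, then $\limsup Q_\theta(|L|\le\varepsilon n^2\theta)\le\alpha/(1-\varepsilon)$ for each $\varepsilon\in(0,1)$.
3. $Q_\theta(L=\{J\})\to1$ is possible only if $n^2\theta\to0$.

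SCORE ORDERING has $\mathbb E_{Q_\theta}|L\setminus\{J\}|\le n^2\theta/(2\alpha)$.

On this instance, SCORE ORDERING is therefore within a factor of two of the best uniformly valid rule. At $s=\frac32\log n$, for example, every such rule typically returns at least of order $\sqrt n$ variables, although the root cause leads all others by about $\frac12\log n$.

The obstruction is a hub that passes its anomaly to one randomly chosen child. Each child is reached so rarely that its score can exceed that of the hub by $\log(n-1)$. The hub is then hidden among the normal variables.

### 3.3 Anomalies with a randomly located root cause

A hub is only one of $n$ possible root causes. This alone does not help, because in a chain most nodes have of order $n$ descendants and can all act as hubs. They must then share their effects, however. If many ancestors produce the same extreme event at $X_k$, they are anomalous together, and this shows in the number of high scores. A rule should therefore allow larger gaps at larger ranks.

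Let $g_2\ge g_3\ge\dots\ge g_n$ be positive, non-decreasing functions on $(0,1]$. The associated *step-up rule* is
$$R=\max\Big(\{1\}\cup\{r\ge2:\ p_{(1)}\ge g_r(p_{(r)})\}\Big),\qquad L=\{i:\ p_i\le p_{(R)}\}.$$
We define its *budget* as
$$A(g)=\sup_{0<t\le1}\ \sum_{r=2}^n\max\Big\{\frac{g_r(t)}t,\ g_n(1)\Big\}.$$

**Theorem 3.4 (Bound on the miss probability of step-up rules).** In every multitree model, $\mathrm{miss}\le A(g)$.

The symmetry between nodes can be relaxed. Suppose that $j$ is the root cause with probability $\pi_j$, and that $P_j(X_j)$ has density $\ell_j$ with respect to $P(X_j)$, where $n\pi_j\ell_j\le Cf(p_j)$. Then the miss probability is at most $C\,A(g)$.

For $g_r(t)=e^{-\gamma_r}t$, the rule keeps the top $R$ variables, where $R$ is the last rank with $\Delta_r\le\gamma_r$. Its budget is the Kraft sum $\sum_re^{-\gamma_r}$. SCORE ORDERING is the case of constant $\gamma_r$. For these rules the bound is sharp.

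**Theorem 3.5 (Valid gaps are those satisfying Kraft's inequality).** Let $0<\gamma_2\le\gamma_3\le\cdots$ be finite.

1. Suppose that $\sum_{r=2}^ne^{-\gamma_r}\le1/2$ and let $\varepsilon>0$. There is a model on the chain $X_1\to\dots\to X_n$ in which, with probability at least
$$\sum_{r=2}^n\Big(1-\frac{r-1}n\Big)e^{-\gamma_r}-\varepsilon,$$
the top scorer is not $J$, although $\Delta_r>\gamma_r$ for every $r\ge2$.
2. For $\alpha<1/2$, the step-up rule with these gaps is valid on average for all $n$ if and only if $\sum_{r=2}^\infty e^{-\gamma_r}\le\alpha$.

For example, $\gamma_r=\log(r(r-1)/\alpha)$ works for any number of variables, whereas $\gamma_r=\log(r/\alpha)$ does not.

Another instance of Theorem 3.4 is $g_r(t)=\frac{\alpha}{3n}\min\{1,nt/r\}^2$. Since $\sum_{r\ge1}\min\{1,\lambda/r\}^2\le2\lambda$, its budget is at most $\alpha$. This rule is the Benjamini–Hochberg procedure [8] run at the data-dependent level $\min\{1,\sqrt{3np_{(1)}/\alpha}\}$. Its rejection set thus contains a random root cause with probability at least $1-\alpha$.

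### 3.4 Shortlists via step-up ordering

Our proposed rule also accounts for the number $\lambda_r$ of variables that would normally be expected to reach the score $S_{(r)}$.

> **Algorithm 1 (STEP-UP ORDERING)**
>
> **Input:** scores $S(x_1),\dots,S(x_n)$ and level $\alpha$.
>
> 1. Sort the scores. Set $c=3\alpha/4$ and $\lambda_r=ne^{-S_{(r)}}$.
> 2. Let $R$ be the largest $r\ge2$ with
> $$\Delta_r\le\log\frac{(r+\lambda_r)(r-1+\lambda_r)}{c\,(1+\lambda_r)},$$
> or $R=1$ if there is none.
> 3. Return the variables with score at least $S_{(R)}$.

**Theorem 3.6 (The shortlist is valid and has few unaffected variables).** STEP-UP ORDERING has budget at most $\alpha$, and so is valid on average.

Moreover, let $\eta=\sqrt{n\theta/c}<1$, $q=\eta/(1-\eta)$ and $\delta\in(0,1]$. In any DAG and for any $j$,
$$P_j\big(p_j\le\theta\text{ and at least }\delta|L|\text{ members of }L\text{ are unaffected}\big)\le\frac{q}{\delta}H_n,$$
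where $H_n=\sum_{i\le n}1/i$. The factor $H_n$ can be dropped if the unaffected variables are independent. In particular, $Q_\theta(L\ne\{J\})\le2q$.

Under arbitrary dependence, the shortlist therefore consists mostly of the root cause and its descendants once the root cause scores well above $\log n+2\log\log n$. For independent variables we obtain a complete answer to our question.

**Corollary 3.7 (The cost of not knowing the graph).** Fix $\alpha<1/2$ and let $s=\log(1/\theta)$. Rules with $Q_\theta(L=\{J\})\to1$ as $n\to\infty$ exist exactly under the following conditions.

| Input | Required validity | Condition |
|---|---|---|
| scores and graph | uniform or on average | $s-\log n\to\infty$ |
| scores only | uniform | $s-2\log n\to\infty$ |
| scores only | on average | $s-\log n\to\infty$ |

### 3.5 Estimated scores

In practice, scores are computed from $m-1$ independent normal samples $x^1,\dots,x^{m-1}$ and the anomalous sample $x^m$. As in [1], we use the conformal $p$-values
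$$\hat p_i=\frac1m\big|\{l\le m:\ \tau_i(x_i^l)\ge\tau_i(x_i^m)\}\big| .$$
Estimating a score $s$ accurately takes of order $e^s$ samples. Validity does not require accuracy.

**Theorem 3.8 (Validity for every sample size).** If $A(g)\le\alpha\le1/4$, the step-up rule applied to $\hat p$ has $\mathrm{miss}\le3\alpha$ in every multitree model and for every $m$.

The displayed bound of Theorem 3.6 also holds with $\hat p$ in place of $p$. Suppose that the variables are independent and that the root cause exceeds all its normal samples, so that $\hat p_J=1/m$. Then STEP-UP ORDERING returns it alone with high probability once $m\gg n/\alpha$. SCORE ORDERING keeps about $n^2/(\alpha m)$ other variables, and so needs $m\gg n^2/\alpha$.

### 3.6 Beyond multitrees: limitations of step-up rules

Effects can outscore a root cause when several paths interfere [3, 5]. The next result says how much this can cost in a given graph.

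**Theorem 3.9 (Worst case in a general DAG).** Let $\beta(G)$ be the fraction of bypassed nodes in a DAG $G$. For every step-up rule and every $f$,
$$\beta(G)\ \le\ \sup\mathrm{miss}\ \le\ \beta(G)+A(g),$$
where the supremum is over models with graph $G$ and density $f$. In particular, the bound of Theorem 3.4 holds for all step-up rules and all models on $G$ if and only if $G$ is a multitree.

## 4 A worked example

We report no experiments. The following numbers evaluate the formulas above and in Appendix A for $n=20{,}000$ and $\alpha=0.05$.

**Which gaps are allowed?** SCORE ORDERING allows a gap of $12.9$ at every rank. Among strong anomalies, where $\lambda_r\approx0$, STEP-UP ORDERING allows $4.0$ at rank 2, $7.8$ at rank 10, $12.5$ at rank 100 and $17.1$ at rank 1000. Neither list always contains the other. The step-up rule gains when the number of strong anomalies is small compared with $\sqrt n$.

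**How long is the list?** Under $Q_\theta$ with $\theta=10^{-8}$, SCORE ORDERING returns about 40 unaffected variables on average. It returns the root cause alone with probability at most $1/80$. Every uniformly valid rule returns at least 19 unaffected variables on average. STEP-UP ORDERING returns the root cause alone with probability at least $0.84$.

## 5 Conclusion

For rules based on marginal scores, not knowing the graph doubles the score needed to isolate a root cause if every root cause must be covered. The cost disappears if coverage is required for a randomly located root cause, and Kraft's inequality then determines the admissible score gaps.

These guarantees need a single, monotone corruption, and validity on average permits a few nodes to be missed often. They are also not conditional on the sample having raised an alarm: conditioning on an alarm of probability $\rho$ can multiply the bounds by up to $1/\rho$. Our lower bounds do not apply to methods that use the joint normal distribution.

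## Appendix A: Proofs

### A.1 A change of measure

Number the nodes in topological order. Let $B_j$ be the set of nodes that cannot be reached from $\mathrm{An}(j)$ by a directed path avoiding $j$. Paths of length zero count, so $B_j$ contains $j$ and none of its ancestors.

By Khinchine's representation of non-increasing densities, there is a probability measure $\mu$ on $(0,1]$ such that, almost everywhere,
$$f(u)=\int\theta^{-1}\mathbf 1\{u\le\theta\}\,\mu(d\theta).$$

**Lemma A.1.**

(a) Let $j$ be not bypassed and let $k\in\mathrm{De}(j)$. Then $B_j$ contains $k$ and every $i\in\mathrm{An}(k)$ with $i\ge j$.

(b) Let $M$ be any event. Let $E(\theta)$ be a jointly measurable family of events determined by $X_{B_j}$, with $M\cap\{p_j\le\theta\}\subseteq E(\theta)$. Then
$$P_j(M)\le\int\theta^{-1}P(E(\theta))\,\mu(d\theta).$$

*Proof.* (a) We have $k\in B_j$ by definition. Let $i\in\mathrm{An}(k)$ with $i>j$. A directed path from $i$ to $k$ avoids $j$, by the topological order. If $i\notin B_j$, concatenation would give a path from $\mathrm{An}(j)$ to $k$ avoiding $j$, a contradiction.

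(b) Represent each mechanism as a function of the parents and an independent noise. Every parent of a node in $B_j\setminus\{j\}$ lies in $B_j$. Hence $X_{B_j}$ is a function of $X_j$ and the noises of $B_j\setminus\{j\}$, and this function is the same under $P$ and $P_j$. Under both, these noises have the same law and are independent of $X_j$. Monotone corruption therefore gives
$$\mathbb E_{P_j}h(X_{B_j})=\mathbb E\big[f(p_j)h(X_{B_j})\big]\qquad\text{for all }h\ge0.\tag{1}$$
Almost surely under $P_j$, we have $0<f(p_j)<\infty$ and
$$\mathbf 1_M=\frac1{f(p_j)}\int\frac{\mathbf 1\{p_j\le\theta\}\mathbf 1_M}\theta\,\mu(d\theta)\le\frac1{f(p_j)}\int\frac{\mathbf 1_{E(\theta)}}\theta\,\mu(d\theta).$$
Apply (1) to the right-hand side. ∎

### A.2 Proof of Lemma 3.2

Let $M=\{p_k\le e^{-\gamma}p_j\}$. If $k$ is unaffected, then $P_j(M)\le P(p_k\le e^{-\gamma})=e^{-\gamma}$. If $k\in\mathrm{De}(j)$, apply Lemma A.1 with $E(\theta)=\{p_k\le e^{-\gamma}\theta\}$. ∎

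### A.3 Proof of Theorem 3.3

Fix $t\in[(n-1)\theta,1]$ and a node $j$. We build a star with centre $X_j=(U,K)$, where $U$ is uniform on $(0,1)$ and $\tau_j=-U$.

* If $U\le t$, then $K=k$ with probability $\theta/t$ for each $k\ne j$. In all remaining cases $K=0$.
* Leaf $X_k$ is uniform on $(0,\theta)$ if $K=k$, and uniform on $(\theta,1)$ otherwise. Its feature is $\tau_k=-X_k$.

As $P(K=k)=\theta$, each leaf is uniform on $(0,1)$. Thus $p_k=X_k$ and $p_j=U$. Take $f=t^{-1}\mathbf 1_{(0,t]}$.

Under $P_j$, restricted to $\{K=k\}$, the vector $p$ has Lebesgue density
$$\frac\theta t\cdot\frac{\mathbf 1\{p_j\le t\}}t\cdot\frac{\mathbf 1\{p_k\le\theta\}}\theta\prod_{i\ne j,k}\frac{\mathbf 1\{p_i>\theta\}}{1-\theta}.$$
Under $Q_\theta(\cdot\mid J=k)$ it has density $\theta^{-1}\mathbf 1\{p_k\le\theta\}$. With $\Gamma=\{p_i>\theta\text{ for all }i\ne J\}$, uniform validity gives
$$\alpha\ge P_j(j\notin L)\ge\frac\theta{t^2}\sum_{k\ne j}Q_\theta(j\notin L,\ p_j\le t,\ \Gamma\mid J=k).$$
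This holds for every $j$. Let $W=|\{j\ne J:p_j\le t\}|$, which is $\mathrm{Bin}(n-1,t)$ under $Q_\theta$. Averaging over $j$ yields
$$\mathbb E_{Q_\theta}\big[(W-|L\setminus\{J\}|)_+\mathbf 1_\Gamma\big]\le\alpha t^2/\theta.\tag{2}$$

*Claim 1.* By (2),
$$\mathbb E_{Q_\theta}|L\setminus\{J\}|\ge(n-1)(t-\theta)(1-\theta)^{n-2}-\alpha t^2/\theta .$$
Take $t=(n-1)\theta/(2\alpha)$, which is admissible for large $n$.

For the other two claims take $t=(n-1)\theta$ and put $w=(n-1)^2\theta$. Then $W$ has mean $w$ and variance at most $w$, the right-hand side of (2) is $\alpha w$, and $Q_\theta(\Gamma)\to1$.

*Claim 2.* If $w\to\infty$, then $W/w\to1$ in probability. Dividing (2) by $w$ gives $(1-\varepsilon)\limsup Q_\theta(|L|\le\varepsilon n^2\theta)\le\alpha$.

*Claim 3.* Suppose that $Q_\theta(L=\{J\})\to1$ while $w$ is bounded away from zero along a subsequence. There $W/w$ has mean one and bounded second moment. By Cauchy–Schwarz, its expectation on $\Gamma\cap\{L=\{J\}\}$ tends to one, contradicting (2).

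Finally, SCORE ORDERING keeps $i\ne J$ only if $p_i\le np_J/\alpha$. This has probability at most $n\theta/(2\alpha)$. ∎

### A.4 Proof of Theorem 3.4

We prove that, in any DAG,
$$\sum_{j\text{ not bypassed}}P_j(j\notin L)\le nA(g).\tag{3}$$

*Step 1: what a miss implies.* Let $N(t)=|\{i:p_i\le t\}|$. We claim that
$$j\notin L,\quad p_j\le t,\quad 2\le r\le N(t)\quad\Longrightarrow\quad p_{(1)}<g_r(t).\tag{4}$$
Indeed, with $\rho=N(t)$ we have $p_{(\rho)}\ge p_j>p_{(R)}$, so $\rho>R$. Hence $p_{(1)}<g_\rho(p_{(\rho)})\le g_r(t)$.

The event $\{j\notin L\}$ is the union over $k\ne j$ of the events $M_{jk}=\{j\notin L,\ p_k=p_{(1)}\}$. Fix $k$ and let $d=|\mathrm{An}(k)|$. It suffices to show that the sum of $P_j(M_{jk})$ over non-bypassed $j\ne k$ is at most $A(g)$.

*Step 2: root causes that are not ancestors of $k$.* For each of these $n-1-d$ nodes $j$, the value $p_k$ is uniform under $P_j$. By (4) with $t=1$ and $r=n$, we get $P_j(M_{jk})\le g_n(1)$.

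*Step 3: ancestors of $k$.* For $j\in\mathrm{An}(k)$ define
$$c_j(\theta)=|\{i\in\mathrm{An}(k):\ i\ge j,\ p_i\le\theta\}|,\qquad E_{jk}(\theta)=\{p_j\le\theta,\ p_k<g_{c_j(\theta)+1}(\theta)\}.$$
On $M_{jk}\cap\{p_j\le\theta\}$ we also have $p_k\le\theta$, so $N(\theta)\ge c_j(\theta)+1\ge2$. By (4), this event is contained in $E_{jk}(\theta)$. If $j$ is not bypassed, Lemma A.1(a) shows that $E_{jk}(\theta)$ is determined by $X_{B_j}$. Hence, by Lemma A.1(b),
$$P_j(M_{jk})\le\int\theta^{-1}P(E_{jk}(\theta))\,\mu(d\theta).$$

*Step 4: counting.* All the events $E_{jk}(\theta)$ are now evaluated under the same distribution $P$. For a fixed outcome, the numbers $c_j(\theta)$ of the ancestors $j$ with $p_j\le\theta$ are *distinct* elements of $\{1,\dots,d\}$. Therefore
$$\sum_{j\in\mathrm{An}(k)}\mathbf 1_{E_{jk}(\theta)}\le\sum_{r=2}^{d+1}\mathbf 1\{p_k<g_r(\theta)\}.\tag{5}$$
Taking expectations and adding the terms from Step 2, the required sum is at most
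$$\int\Big[\sum_{r=2}^{d+1}\frac{g_r(\theta)}\theta+(n-1-d)\,g_n(1)\Big]\mu(d\theta)\le A(g).$$
This proves (3), and with it the theorem.

For the remark on unequal nodes, (1) holds with $\ell_j$ in place of $f(p_j)$. Thus $n\pi_j\mathbb E_{P_j}h\le C\,\mathbb E[f(p_j)h]$, and in particular $n\pi_j\le C$. The same steps then bound $\sum_jn\pi_jP_j(M_{jk})$ by $C\,A(g)$. ∎

### A.5 Proof of Theorem 3.5

*Part 1.* Put $a_r=e^{-\gamma_r}$. Let $\theta>0$ be small and set $b=(1-\theta)^{n-1}\sum_{r=2}^na_r\le1/2$.

Let $X_1$ be uniform on $(0,1)^n$. Obtain $X_{i+1}$ from $X_i$ by deleting the first coordinate and appending a fresh uniform one. Every $X_i$ is then uniform on $(0,1)^n$. Consider the disjoint sets
$$C_1=\{z_1<a_2\theta\},\qquad C_r=\{z_r<a_r\theta,\ z_l>\theta\text{ for all }l\ne r\}\quad(2\le r\le n).$$
Define $\varphi(z)=z_1$ on $C_1$, and $\varphi(z)=(1-b)\theta+b\,z_r/a_r$ on $C_r$ for $r\ge2$.

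The sets $C_2,\dots,C_n$ have total volume $b\theta$, and on each of them $\varphi$ is uniform on $((1-b)\theta,\theta)$. This interval is disjoint from $\varphi(C_1)=(0,a_2\theta)$. Since Lebesgue measure has no atoms, we can extend $\varphi$ to the cube so that $\varphi(X_i)$ is uniform on $(0,1)$. With $\tau_i=-\varphi$ we have $p_i=\varphi(X_i)$. Note that
$$z_r/a_r<\varphi(z)<\theta\qquad\text{on }C_r,\ r\ge2.\tag{6}$$

Corrupt $j$ by drawing $X_j$ afresh, conditioned on $p_j\le\theta$. For $2\le r\le n-j+1$, the event $X_j\in C_r$ then has probability $a_r(1-\theta)^{n-1}$. Condition on it, let $z$ be the $r$-th coordinate of $X_j$, and put $k=j+r-1$. As $\theta\to0$, the following two events have conditional probability tending to one.

* All coordinates appended after node $j$ exceed $\theta$.
* All $i\notin\{j,\dots,k\}$ have $p_i>\theta/a_n$. This is because each such $X_i$ has conditional density at most $(1-\theta)^{-n}$.

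On these events $X_k\in C_1$, so $p_k=z$. For $2\le l\le r$ we have $z<a_r\theta\le a_l\theta$, so $X_{k-l+1}\in C_l$, and (6) gives $p_{k-l+1}>z/a_l$. Thus $k\ne j$ is the unique top scorer.

For each $2\le l\le n$, only the $l-1$ indices $k,k-1,\dots,k-l+2$ can have $p_i\le z/a_l$. Hence $p_{(l)}>p_{(1)}/a_l$, that is, $\Delta_l>\gamma_l$. Each $r$ is available to $n-r+1$ root causes $j$. Averaging over $j$ and letting $\theta\to0$ proves part 1.

*Part 2.* Sufficiency is Theorem 3.4. Conversely, suppose that $\sum_{r=2}^la_r>\alpha$ for some $l$. Choose $\kappa\in(0,1]$ with $\alpha<\kappa\sum_{r=2}^la_r<1/2$, and set $a_r'=\kappa a_r\epsilon^{(r-l)_+}$. For small $\epsilon>0$ this sequence is non-increasing, is bounded by $a_r$, and has sum in $(\alpha,1/2]$.

Apply part 1 to the gaps $-\log a_r'\ge\gamma_r$. On the event described there, the original rule returns only the top scorer and misses $J$. As $n\to\infty$, the sum in part 1 tends to $\sum_ra_r'>\alpha$. ∎

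### A.6 Proof of Theorem 3.6

With $\lambda=nt$, the algorithm is the step-up rule for
$$g_r(t)=\frac{c\,t\,(1+\lambda)}{(r+\lambda)(r-1+\lambda)}=\frac cn\cdot\frac\lambda{r+\lambda}\cdot\frac{1+\lambda}{r-1+\lambda}.$$
For $r\ge2$ this is non-decreasing in $t$ and decreasing in $r$. Telescoping gives $\sum_{r\ge2}g_r(t)/t=c$. Also,
$$(n-1)g_n(1)=c\,\frac{n^2-1}{4n^2-2n}\le\frac c3 .$$
Hence $A(g)\le4c/3=\alpha$.

Now let $p_j\le\theta$ and $\lambda=np_{(R)}$. If $R\ge2$, then
$$\theta\ge p_{(1)}\ge g_R(p_{(R)})\ge\frac cn\Big(\frac\lambda{R+\lambda}\Big)^2,$$
so $\lambda\le qR$. If $R=1$, then $\lambda\le n\theta=c\eta^2\le q$. In both cases, every $i\in L$ has $p_i\le q|L|/n$.

We finish with an argument familiar from false discovery rate control [10, 15]. Let $U_{(1)}\le\dots\le U_{(n_0)}$ be the $p$-values of the unaffected variables. If $v\ge\delta|L|$ of them are in $L$, then $v\geq1$ and $U_{(v)}\le(q/\delta)\,v/n_0$. Whenever $P(U_i\le u)\le u$ for all $i$ and $u$, the event
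$$\{U_{(v)}\le xv/n_0\text{ for some }v\ge1\}$$
has probability at most $xH_{n_0}$ [13], and at most $x$ if the $U_i$ are independent [14]. This proves both bounds. The argument also applies to the $\hat p_i$, which satisfy the same hypothesis.

Under $Q_\theta$, if $L\ne\{J\}$ then at least half of $L$ is unaffected. Take $\delta=1/2$. ∎

### A.7 Proof of Corollary 3.7

Under $Q_\theta$ and given $p$, the root cause is uniform on $\{i:p_i\le\theta\}$. The size of this set has the law of $1+\mathrm{Bin}(n-1,\theta)$. For any rule, with or without the graph, $Q_\theta(L=\{J\})$ is at most the expected reciprocal of this size. This tends to one only if $n\theta\to0$, so that condition is necessary in all three rows.

The second row now follows from Theorem 3.3, and the third from Theorem 3.6.

For the first row, return a top scorer and its ancestors if $p_{(1)}\le\alpha/n$, and all variables otherwise. A miss requires an unaffected variable with $p_i\le\alpha/n$, so this rule is uniformly valid. The graph of $Q_\theta$ has no edges. Once $\theta\le\alpha/n$, the rule therefore returns $\{J\}$ with probability at least $1-n\theta$. ∎

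### A.8 Proof of Theorem 3.8

Let $P$ and $P_j$ now include the $m-1$ normal samples. Lemma A.1(b) remains true for events that also depend on these samples, by independence. Under $P$, each $\hat p_k$ is uniform on $\{1/m,\dots,1\}$, and the same holds under $P_j$ if $k$ is unaffected.

The deterministic statements (4) and (5) hold for $\hat p$, as they did not exclude ties. Write $\hat E_{jk}$ for the corresponding events. As before, each pair $(j,k)$ with an unaffected top scorer $k$ contributes at most $g_n(1)$.

Let $M_j$ be the event that $j$ is missed and some descendant of $j$ is a top scorer. Given $\theta$, put $t=\min\{2\theta,1\}$ and $K=\max\{2m\theta,1/\alpha\}$. On $M_j$, (4) gives
$$1/m\le\hat p_{(1)}<g_2(\hat p_j)\le\alpha\hat p_j .$$
Hence either $m\hat p_j>K$ or $\hat p_j\le t$. In the second case, $\hat E_{jk}(t)$ occurs for some $k\in\mathrm{De}(j)$. By Lemma A.1,
$$P_j(M_j)\le\int\frac1\theta\Big[\sum_{k\in\mathrm{De}(j)}P(\hat E_{jk}(t))+P(p_j\le\theta,\ m\hat p_j>K)\Big]\mu(d\theta).$$
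Sum over $j$. Since $1/\theta\le2/t$, inequality (5) shows that the first terms, together with the contributions of unaffected top scorers, total at most $2nA(g)$.

For the last term, let $N\sim\mathrm{Bin}(m,\theta)$ count the samples whose true $p$-value at node $j$ is at most $\theta$. These samples have ranks $1,\dots,N$. By exchangeability under $P$,
$$m\,P(p_j\le\theta,\ m\hat p_j>K)=\mathbb E(N-\lfloor K\rfloor)_+ .$$
Since $K\ge4$, the number $u=\lfloor K\rfloor-m\theta$ satisfies $u\ge K/2-1\ge K/4$. The inequality $(y-u)_+\le y^2/(4u)$, with $y=N-m\theta$, bounds the expectation by $m\theta/K\le\alpha m\theta$. The last term thus contributes at most $\alpha$ for each $j$, and $\mathrm{miss}\le3\alpha$. ∎

### A.9 Proof of Theorem 3.9

The upper bound follows from (3).

For the lower bound, choose for each bypassed $j$ two directed paths from some $u_j\in\mathrm{An}(j)$ to some $k_j\in\mathrm{De}(j)$, one through $j$ and one avoiding it. Independently for each such $j$, we add the following to the model.

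* Node $u_j$ draws a fair bit and sends one copy along each path. Each copy is stored as a component of every variable on its path except $X_{k_j}$.
* Node $j$ flips its copy with probability $\epsilon$ before storing it.
* Node $k_j$ compares the two copies it receives.

Let $\delta_i\le n\epsilon$ be the probability that some comparison at node $i$ fails. Give $X_i$ a further component $U_i$, which is uniform on $(0,\delta_i)$ in that case and uniform on $(\delta_i,1)$ otherwise. With $\tau_i=-U_i$, we have $p_i=U_i$. The bits stored at $i$ and the bits compared at $i$ belong to different bypassed nodes. Hence $U_i$ is independent of the other components of $X_i$.

Corrupt any node $j$ by drawing $U_j$ independently from $f$ and, if $j$ is bypassed, by always flipping its own copy. Node $j$ stores only one copy of that bit, and it is still a fair bit independent of the other components. So monotone corruption holds.

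If $j$ is bypassed, the comparison at $k_j$ now always fails, and $p_{(1)}\le n\epsilon$. On the other hand, $j\in L$ implies that $p_{(1)}=p_j$ or $p_{(1)}\ge g_R(p_{(R)})\ge g_n(p_j)$. Therefore
$$P_j(j\in L)\le P_j\big(\min\{p_j,g_n(p_j)\}\le n\epsilon\big).$$
Since $p_j$ has the fixed density $f$ and $g_n>0$, this tends to zero as $\epsilon\to0$. Thus $\sup\mathrm{miss}\ge\beta(G)$.

For the last statement, if $\beta(G)>0$, take any step-up rule with $A(g)<\beta(G)$. ∎
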